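# ORTHOGONAL APPROXIMATION OF REAL LOW RANK TENSORS: AN ASYMPTOTIC ECKART–YOUNG THEOREM AND THE PRICE OF ORTHOGONALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best tensor approximations exist once the rank-one terms are required to be mutually orthogonal. This paper studies how good they are for real tensors of low rank and high order. Every real tensor of order $k$ and rank at most $r$ has an approximate expansion in orthogonal *complex* rank-one terms with the following property. Its best *real* orthogonal $m$-term error is obtained by discarding the terms whose entropy, a measure of their distance from being real, exceeds $\log m$. This rule holds up to any fixed relative tolerance and, for any fixed $\delta>0$, up to a factor $m^{\delta}\exp(O(\log^3 kr))$ in $m$. At any fixed tolerance in $(0,1)$, the worst-case number of orthogonal terms needed to match $r$ unconstrained terms is $\exp\big((1+o(1))\,k\,h(\min\{r/k,1/2\})\big)$, where $h$ is the binary entropy. This holds for all mode sizes at least two, provided that $r\to\infty$ and $\log r=o(\sqrt k)$. At zero tolerance, the number is exactly $\sum_{j<r}\binom{k-1}{j}$ for $2\times\cdots\times2$ tensors.

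**Key words.** orthogonal rank, low rank approximation, Eckart–Young theorem, border rank, entropy

**AMS subject classifications.** 15A69, 41A46, 65F99, 94A17

## 1. Introduction.

Let $T\in\mathbb R^{I_1\times\cdots\times I_k}$ be a tensor of order $k$. Its rank is the least $r$ for which there is a CP decomposition

$$T=\sum_{j=1}^r \mathbf a_j^{(1)}\otimes\cdots\otimes\mathbf a_j^{(k)}. \tag{1.1}$$

For $k\ge3$ the tensors of rank at most $r$ need not form a closed set, so a best rank-$r$ approximation can fail to exist [5]. A standard remedy is to approximate by sums

$$\sum_{i=1}^m\lambda_iH_i,\qquad H_i\text{ of rank one},\qquad \langle H_i,H_j\rangle=\delta_{ij}. \tag{1.2}$$

This is the weakest of the notions of orthogonality in [9]. Two terms need only be perpendicular in one mode, and that mode may depend on the pair. Wang and Chu [15] adopt this remedy and develop a power method for $m=2$.

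Two questions remain once existence is secured. The first is whether the best error can be read off by truncating a single expansion, as it can for matrices. Truncating a shortest orthogonal decomposition does not work [10], and optimal truncation of a CP decomposition fails for generic complex tensors [14].

The second question is what the constraint costs, that is, how large $m$ must be for (1.2) to do as well as (1.1). The best general upper bound known to us is $r^{k-1}$, which follows from [17, Proposition 3.5]. It is also shown in [17] that $m=r$ does not suffice. Further lower bounds follow from work on the best rank-one approximation ratio [1, 12].

This paper answers both questions asymptotically for real tensors of low rank and high order. Our main result is a truncation rule. The expansion to be truncated is complex, and its terms are ordered by an entropy instead of by their size. We also find the sharp exponential rate of the worst-case cost, and its exact value in two settings. The lower bounds on the cost apply to every family (1.2), except for one exact formula in which orthogonality is confined to $k-1$ modes.

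Several ideas come from earlier work. Orthogonal decompositions built mode by mode appear in [2]. The tensor $\operatorname{Re}(\mathbf e_0+\mathrm i\mathbf e_1)^{\otimes k}$ is a known extremal example [1, 12]. Lemma 3.3 adapts a partial transposition argument of Johnston [7]; see also [8]. Lowering an entropy by measuring modes is a device from [3]. The complex case of Lemma 4.1 is a form of the no-hiding theorem [4, 11]. That theorem fails over the reals [16, 18], and we prove a three-party substitute. Section 5 uses a potential of Gallager type [6] and a trade between loss and information in the spirit of [13]. All the statements we need from these circles of ideas are proved below.

Section 2 sets up the problem and states the results. Section 3 treats exact decompositions. Section 4 reduces a real low rank tensor to a few $2\times\cdots\times2$ blocks and derives the worst-case rate. Section 5 proves the truncation rule.

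## 2. Orthogonal rank-$m$ approximation.

Throughout, $k\ge2$, logarithms are natural, and $\|\cdot\|$ is the Frobenius norm. Inner products are conjugate-linear in the first argument, and standard basis vectors are written $\mathbf e_0,\mathbf e_1,\ldots$. The letter $C$ denotes an absolute constant. We assume $I_\ell\geq 2$ unless stated otherwise, and we put

$$h(p):=-p\log p-(1-p)\log(1-p).$$

Let $E_m(T)$ be the distance from $T$ to the set of real sums (1.2) with at most $m$ terms. This set is closed, because orthonormal families form a compact set and $\sum\lambda_i^2$ is the squared norm of the sum.

For $J\subseteq\{1,\ldots,k\}$, the *flattening* $T_J$ is the matrix obtained from $T$ by indexing rows with the modes in $J$ and columns with the other modes. If $T$ is a limit of tensors of rank at most $r$, then all its flattenings have rank at most $r$.

**2.1. Truncation by entropy.** For a complex unit vector $\mathbf z$, let $\sigma(\mathbf z):=\operatorname{Re}(\mathbf z\mathbf z^*)$. Multiplying $\mathbf z$ by a phase makes its real and imaginary parts perpendicular. Hence $\sigma(\mathbf z)$ has rank at most two, with leading eigenvalues $1-p(\mathbf z)$ and

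$$p(\mathbf z):=\tfrac12\big(1-|\mathbf z^\top\mathbf z|\big).$$

For $Z=\mathbf z^{(1)}\otimes\cdots\otimes\mathbf z^{(k)}$ with unit components, define

$$\sigma(Z):=\bigotimes_{\ell=1}^k\sigma(\mathbf z^{(\ell)}),\qquad \operatorname{ent}(Z):=\sum_{\ell=1}^kh\big(p(\mathbf z^{(\ell)})\big).$$

The entropy lies in $[0,k\log2]$ and vanishes exactly when $Z$ is real up to a phase.

Every real rank-one $H$ satisfies $|\langle H,Z\rangle|^2=\langle H,\sigma(Z)H\rangle$. So if $P$ is the orthogonal projector onto the span of real orthonormal rank-one tensors, then

$$\|PZ\|^2=\operatorname{tr}\big(P\sigma(Z)\big). \tag{2.1}$$

THEOREM 2.1. *Let $r\ge2$ and $0<\epsilon,\delta<1$. Let $T$ be a real unit tensor all of whose flattenings have rank at most $r$. There are a number $K$ with*

$$\log K\le C\delta^{-3}\log^3(kr)\log(2/\epsilon)$$

*and orthonormal complex rank-one tensors $Z_1,\ldots,Z_N$, $N\le K$, with the following properties. The coefficients $c_j=\langle Z_j,T\rangle$ satisfy $\|T-\sum_jc_jZ_j\|\le\epsilon$. For every $\theta\ge0$, the tail*

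$$\tau(\theta):=\Big(\sum_{\operatorname{ent}(Z_j)>\theta}|c_j|^2\Big)^{1/2}$$

*satisfies*

$$E_m(T)\ge\tau(\theta)-\epsilon\quad\text{if }\ m\le K^{-1}e^{(1-\delta)\theta}, \tag{2.2}$$

$$E_m(T)\le\tau(\theta)+\epsilon\quad\text{if }\ m\ge K e^{(1+\delta)\theta}. \tag{2.3}$$

One expansion serves all $m$, and the bound on $K$ does not involve the mode sizes. The theorem is informative when $\log K$ is small compared with $k$. For fixed $\epsilon,\delta$ and large $k$, this covers every rank polynomial in $k$. It also covers all symmetric tensors of a fixed mode size, since their flattening ranks are polynomial in $k$.

**2.2. An illustration.** Take $Z=2^{-k/2}(\mathbf e_0+\mathrm i\mathbf e_1)^{\otimes k}$ and $T=(Z+\overline Z)/\sqrt2$. All flattenings of $T$ have rank at most two, and both terms have entropy $k\log2$.

Every real unit rank-one $H$ satisfies $\langle H,T\rangle^2\le2^{1-k}$, and $2^{k-1}$ entries of $T$ attain this bound. Thus

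$$E_m(T)^2=1-m2^{1-k},\qquad m=0,\ldots,2^{k-1}.$$

The error stays near one until $\log m$ approaches the entropy. The sizes of the two coefficients give no sign of this behavior.

**2.3. The price of orthogonality.** Define $M(r,\epsilon)$ as the least integer $m$ such that

$$E_m(T)\le\inf_{\operatorname{rank}A\le r}\|T-A\|+\epsilon\|T\|\qquad\text{for all }T\in\mathbb R^{I_1\times\cdots\times I_k}.$$

It is equivalent to require $E_m(A)\le\epsilon\|A\|$ for all $A$ of rank at most $r$, or for all limits of such tensors. Indeed, $E_m$ is 1-Lipschitz, and a nearest point to $T$ in a closed cone has norm at most $\|T\|$. In particular, $M(r,0)$ is the largest orthogonal rank of a tensor of rank at most $r$. Put

$$B(r):=\sum_{j=0}^{r-1}\binom{k-1}{j},\qquad n:=\min\{r,\max_\ell I_\ell\}.$$

THEOREM 2.2. *Let $r\ge2$ and $0<\epsilon<1$. With $g=\min\{r-1,\lfloor k/2\rfloor\}$ and $a=5/\sqrt{1-\epsilon^2}$,*

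$$\sum_{0\le j\le g-2a\sqrt g}\binom kj\;<\;M(r,\epsilon)\;\le\;B(r)\,(kn)^{C\log r\,\log(2/\epsilon)}. \tag{2.4}$$

*If $\epsilon$ is fixed, $r\to\infty$ and $\log r\,\log n=o(k)$, then*

$$\log M(r,\epsilon)=(1+o(1))\;k\,h\big(\min\{r/k,\,1/2\}\big). \tag{2.5}$$

In this range the price rises to $2^{k+o(k)}$ at $r\approx k/2$ and then stays there, however large the modes are.

For exact decompositions, let $\Lambda(r)$ be the number of integer vectors $\alpha=(\alpha_1,\ldots,\alpha_{k-1})$ with $0\le\alpha_\ell<I_\ell$ and $|\alpha|:=\sum\alpha_\ell<r$.

THEOREM 2.3. *For every $r\geq1$,*

$$B(r)\le M(r,0)\le\Lambda(r)\le\binom{k+r-2}{r-1}.$$

*Hence $M(r,0)=B(r)$ when $I_1=\cdots=I_{k-1}=2$. For fixed $r$ and $k\to\infty$, we have $M(r,0)\sim k^{r-1}/(r-1)!$ for all mode sizes.*

*If $I_k\ge r$ and every two terms are required to be perpendicular in one of the first $k-1$ modes, then the worst-case number of terms is exactly $\Lambda(r)$.*

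## 3. Exact decomposition.

The upper bound comes from triangularizing one factor matrix at a time.

---

**Algorithm 1** (Orthogonalization of a CP decomposition.)

Given the $r$ terms in (1.1):

1. If $k=1$, return the vector $T$.
2. Compute a full QR factorization of $[\mathbf a_1^{(1)},\ldots,\mathbf a_r^{(1)}]$, with orthogonal factor $[\mathbf q_0,\ldots,\mathbf q_{I_1-1}]$.
3. For $\alpha=0,\ldots,\min\{r,I_1\}-1$, apply the algorithm to
$$T_\alpha=\sum_{j>\alpha}\langle\mathbf q_\alpha,\mathbf a_j^{(1)}\rangle\,\mathbf a_j^{(2)}\otimes\cdots\otimes\mathbf a_j^{(k)},$$
and return $\mathbf q_\alpha\otimes G$ for every term $G$ so obtained.

---

LEMMA 3.1. *For any $I_\ell\ge1$, Algorithm 1 writes $T$ as a sum of at most $\Lambda(r)$ rank-one terms, every two of which are perpendicular in one of the first $k-1$ modes.*

*Proof.* Since $\mathbf q_\alpha\perp\mathbf a_j^{(1)}$ for $j\le\alpha$, we have $T=\sum_\alpha\mathbf q_\alpha\otimes T_\alpha$, and $T_\alpha$ has $r-\alpha$ terms. The sequences of choices $(\alpha_1,\ldots,\alpha_{k-1})$ therefore satisfy $|\alpha|<r$. Two output terms are perpendicular in the first mode where their choices differ. □

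The hard examples are degenerate limits. If $V(\zeta)$ is a polynomial curve of real rank-one tensors, then its first $r$ Taylor coefficients at zero are limits of divided differences of the same $r$ tensors $V(0),V(\zeta),\ldots,V((r-1)\zeta)$. In particular, write

$$(\mathbf e_0+\zeta\mathbf e_1)^{\otimes k}=\sum_j\zeta^jD_j.$$

Every real combination of $D_0,\ldots,D_{r-1}$ is a limit of tensors of rank at most $r$. The $D_j$ are mutually orthogonal, and $\|D_j\|^2=\binom kj$. The tensor $D_1$ is the example of nonexistence in [5, 15].

LEMMA 3.2. $M(r,0)\ge B(r)$.

*Proof.* Let $d=\min\{r-1,k\}$ and

$$T=D_d-D_{d-2}+D_{d-4}-\cdots,\qquad Z=(\mathbf e_0+\mathrm i\mathbf e_1)^{\otimes k}.$$

Pascal's rule gives $\|T\|^2=B(r)$, and $\langle T,Z\rangle=\mathrm i^dB(r)$. Every real unit rank-one $H$ satisfies $|\langle H,Z\rangle|\le1$. If $T$ has the form (1.2), then

$$B(r)\le\sum_i|\lambda_i|\le\sqrt{mB(r)}.$$

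Thus $m\ge B(r)$. □

LEMMA 3.3. *If $I_k\ge r$, some tensor of rank at most $r$ has no representation $\sum_{i=1}^mG_i\otimes\mathbf c_i$ with orthonormal rank-one $G_i$ of order $k-1$ and $m<\Lambda(r)$.*

*Proof.* Let $\mathbf e_\alpha$ denote the standard basis tensors of the first $k-1$ modes. Set

$$S_j=\sum_{|\alpha|=j}\mathbf e_\alpha,\qquad T=\sum_{j<r}S_j\otimes\mathbf e_j.$$

The $S_j$ are the Taylor coefficients of $\bigotimes_{\ell<k}\big(\sum_{i<I_\ell}\zeta^i\mathbf e_i\big)$. So $T$ is a limit of tensors of rank at most $r$. The tensors representable with at most $m$ terms form a closed set, so it suffices to treat $T$.

Given a representation of $T$, the projector $Q=I-\sum_iG_iG_i^\top$ annihilates $S_0,\ldots,S_{r-1}$. Because each $G_i$ has rank one,

$$Q_{\alpha,\beta}=Q_{\alpha\wedge\beta,\,\alpha\vee\beta}, \tag{3.1}$$

where $\wedge$ and $\vee$ are the entrywise minimum and maximum.

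Let $j<r$, and suppose that $Q\mathbf e_\alpha=0$ whenever $|\alpha|<j$. If $\alpha\ne\beta$ and $|\alpha|=|\beta|=j$, then $|\alpha\wedge\beta|<j$, so (3.1) vanishes. Therefore

$$0=\langle S_j,QS_j\rangle=\sum_{|\alpha|=j}\|Q\mathbf e_\alpha\|^2.$$

By induction, the $m$-dimensional kernel of $Q$ contains all $\mathbf e_\alpha$ with $|\alpha|<r$. □

These three lemmas prove Theorem 2.3.

## 4. Reduction to small blocks.

In Sections 4.1 and 4.2 the field is $\mathbb R$ or $\mathbb C$, and modes of size one are allowed. Put

$$b=2\ \text{ over }\mathbb R,\qquad b=1\ \text{ over }\mathbb C.$$

A *box* is a tensor product $L^{(1)}\otimes\cdots\otimes L^{(k)}$ of subspaces of the modes. Its *width* is $\max_\ell\dim L^{(\ell)}$. We show that a tensor with small flattening ranks is concentrated on a few orthogonal boxes of width at most $b$.

**4.1. Preparatory lemmas.** For unit tensors $\phi,\phi'\in X_1\otimes X_2\otimes X_3$, let

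$$d_i(\phi,\phi'):=\min_U\|U\phi-\phi'\|,$$

where $U$ ranges over the linear isometries of $X_i$, acting on that factor alone.

Given orthonormal $\psi_0,\ldots,\psi_b$, we form a list of *test triples* $(i,\phi,\phi')$. Over $\mathbb R$ the list has five members,

$$(1,\psi_0,\psi_1),\qquad(2,\psi_0,\psi_2),\qquad\Big(3,\tfrac{\psi_u+\psi_v}{\sqrt2},\tfrac{\psi_u-\psi_v}{\sqrt2}\Big),\quad0\le u<v\le2.$$

Over $\mathbb C$ it has three,

$$(1,\psi_0,\psi_1),\qquad\Big(3,\tfrac{\psi_0+\omega\psi_1}{\sqrt2},\tfrac{\psi_0-\omega\psi_1}{\sqrt2}\Big),\quad\omega\in\{1,\mathrm i\}.$$

LEMMA 4.1. *Some test triple satisfies $d_i(\phi,\phi')\ge1/7$.*

*Proof.* Suppose that all these distances are at most $\eta<1/7$. An isometry $W$ of $X_1\otimes X_2$ commutes with the isometries of $X_3$. So each triple with $i=3$ gives

$$\big|\omega\langle\psi_u,W\psi_v\rangle+\bar\omega\langle\psi_v,W\psi_u\rangle\big|=\big|\langle\phi,W\phi\rangle-\langle\phi',W\phi'\rangle\big|\le2\eta, \tag{4.1}$$

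where $\omega=1$ in the real case and $(u,v)=(0,1)$ in the complex case. Choose $U$ on $X_1$ with $\|U\psi_0-\psi_1\|\le\eta$. Then $\operatorname{Re}\langle\psi_1,U\psi_0\rangle\ge1-\eta^2/2$.

Over $\mathbb C$, the two instances of (4.1) with $W=U$ give $|\langle\psi_1,U\psi_0\rangle|\le2\eta$, a contradiction.

Over $\mathbb R$, (4.1) gives $\langle\psi_0,U\psi_1\rangle\le-1+\eta^2/2+2\eta$, whence $\|U\psi_1+\psi_0\|^2\le5\eta$. Choose $V$ on $X_2$ with $\|V\psi_0-\psi_2\|\le\eta$. In the same way, $\|V\psi_2+\psi_0\|^2\le5\eta$. For $W=U^\top V=VU^\top$ we obtain

$$\langle\psi_1,W\psi_2\rangle=\langle U\psi_1,V\psi_2\rangle\ge1-10\eta,$$

$$\langle\psi_2,W\psi_1\rangle=\langle V^\top\psi_2,U^\top\psi_1\rangle\ge1-2\eta^2.$$

The sum is at least $2-12\eta>2\eta$, which contradicts (4.1). □

A *density matrix* is a positive semidefinite matrix of trace one. Its entropy is $S(\rho)=-\operatorname{tr}\rho\log\rho$. For a unit tensor $T$, put $\rho_J(T)=T_JT_J^*$. We have $S(\rho_J(T))=S(\rho_{J^c}(T))$, and we need two further standard facts.

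First, if $\rho=\sum p_j\rho_j$ is a convex combination of density matrices, then

$$S(\rho)-\sum_jp_jS(\rho_j)=\sum_jp_j\operatorname{tr}\rho_j(\log\rho_j-\log\rho)\ge\sum_jp_j\|\sqrt{\rho_j}-\sqrt\rho\|^2. \tag{4.2}$$

The inequality follows by expanding in the two eigenbases and using $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$.

Second, if $X_1$ consists of the modes outside $J$, then

$$d_1(\phi,\phi')\le\big\|\sqrt{\rho_J(\phi)}-\sqrt{\rho_J(\phi')}\big\|. \tag{4.3}$$

Indeed, the Procrustes formula gives $d_1^2=2-2\|\phi_J^*\phi'_J\|_*$. By polar decomposition, this nuclear norm equals that of $\sqrt{\rho_J(\phi)}\sqrt{\rho_J(\phi')}$, which is at least the trace of that product.

Now color the modes independently and uniformly with the colors $1,2,3$. Let $J$ be the set of modes not of color 1, and define

$$\Phi(T):=\mathbb E\,S(\rho_J(T)).$$

If all flattenings of $T$ have rank at most $r$, then $0\le\Phi(T)\le\log r$.

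LEMMA 4.2. *Let $T$ be a unit tensor and $\ell$ a mode. The column space of $T_{\{\ell\}}$ is an orthogonal sum of a subspace $L_0$ of dimension at most $b$ and lines $L_1,L_2,\ldots$ with the following property. If projecting mode $\ell$ onto $L_j$ turns $T$ into $\sqrt{p_j}\,T^{j}$, where $\|T^j\|=1$, then*

$$\Phi(T)-\sum_jp_j\Phi(T^j)\ge\frac{1-p_0}{12000}.$$

*Proof.* Take a singular value decomposition $T=\sum_u\sqrt{\mu_u}\,\mathbf f_u\otimes\psi_u$ separating mode $\ell$ from the rest, with $\mu_0\ge\mu_1\ge\cdots>0$. If it has at most $b$ terms, let $L_0$ be the whole column space. Otherwise, divide the indices into consecutive groups of $b+1$, the last possibly incomplete.

Fix a complete group $G$. A coloring of the modes other than $\ell$ splits their space as $X_1\otimes X_2\otimes X_3$. Apply Lemma 4.1 to the $\psi_u$, $u\in G$. The list of test triples does not depend on the coloring, so one triple satisfies $\mathbb E\,d_i(\phi,\phi')^2\ge1/245$. By the symmetry of the colors we may take $i=1$. By (4.3) and the triangle inequality, one of its two tensors, say $\phi_G=\sum_{u\in G}\xi_u\psi_u$, satisfies

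$$\mathbb E\Big[\big\|\sqrt{\rho_J(\phi_G)}-\sqrt{\rho_J(T)}\big\|^2\ \Big|\ \ell\notin J\Big]\ge\frac1{980}. \tag{4.4}$$

Define

$$\pi_G=\Big(\sum_{u\in G}\frac{|\xi_u|^2}{\mu_u}\Big)^{-1}\ge\min_{u\in G}\mu_u,\qquad\mathbf x_G=\sqrt{\pi_G}\sum_{u\in G}\frac{\bar\xi_u}{\sqrt{\mu_u}}\mathbf f_u.$$

Then $\mathbf x_G$ is a unit vector, and projecting mode $\ell$ onto it turns $T$ into $\sqrt{\pi_G}\,\mathbf x_G\otimes\phi_G$.

Extend each $\mathbf x_G$ to an orthonormal basis of $\operatorname{span}\{\mathbf f_u:u\in G\}$, and keep the $\mathbf f_u$ of an incomplete group. In the first group $G_1$, let the $b$ basis vectors other than $\mathbf x_{G_1}$ span $L_0$. All the remaining basis vectors define the lines.

The total weight $\sum\mu_u$ of each later group is at most $3\pi_G$, where $G$ is the preceding group. Hence

$$1-p_0=\pi_{G_1}+\sum_{u\notin G_1}\mu_u\le4\sum_G\pi_G.$$

For any set $J'$ not containing $\ell$, we have $\rho_{J'}(T)=\sum_jp_j\rho_{J'}(T^j)$. Apply (4.2) to whichever of $J,J^c$ omits $\ell$. Every coloring then contributes a nonnegative amount to the decrease of $\Phi$. The event $\ell\notin J$ has probability $1/3$, so by (4.4) the decrease is at least

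$$\frac1{3\cdot980}\sum_G\pi_G\ge\frac{1-p_0}{11760}.$$

This proves the lemma. □

**4.2. One sweep through the modes.** Lemma 4.2 charges the probability of every line to a potential that never exceeds $\log r$. Lines are therefore chosen rarely, however many modes there are.

THEOREM 4.3. *Let $r\ge2$ and $0<\epsilon<1$. Let $T$ be a unit tensor all of whose flattenings have rank at most $r$. Put*

$$t=\lceil12000\,e\log r\rceil\,\lceil2\log(1/\epsilon)\rceil.$$

*There are at most $\sum_{i<t}\binom kin^i\le(kn)^t$ mutually orthogonal boxes of width at most $b$ such that $T$ is within $\epsilon$ of the sum of its projections onto them.*

*Proof.* Apply Lemma 4.2 to mode 1 of $T$, then to mode 2 of each $T^j$, and so on. This produces a tree of depth $k$. Projections in single modes do not increase flattening ranks. So every node has $\Phi\le\log r$ and at most $n$ lines.

Each leaf determines a box of width at most $b$. Two such boxes are orthogonal in the mode where their paths separate, and $T$ is the sum of its projections onto all of them.

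Descend the tree at random, choosing $L_j$ with probability $p_j$. The probability of a leaf is the squared norm of the corresponding projection of $T$. Summing Lemma 4.2 along the descent shows that, from any node, the expected number of lines still to be chosen is at most $12000\log r$.

Let $t_0=\lceil12000\,e\log r\rceil$. By Markov's inequality, the probability of choosing $t_0$ more lines is at most $1/e$ from any node. Apply this at the root and again after every $t_0$ lines. The probability of choosing at least $t$ lines is then at most $\epsilon^2$.

Keep the leaves with fewer than $t$ lines. Each is determined by the modes at which a line was chosen and by the indices of those lines. This gives the stated count. □

The tensor in Section 2.2 shows that width two cannot be replaced by width one over $\mathbb R$.

**4.3. Proof of Theorem 2.2.** Let $T$ be a real unit tensor of rank at most $r$. Its projection onto a box of width at most two has rank at most $r$ within that box. By Lemma 3.1, the projection is a sum of at most $B(r)$ orthogonal rank-one tensors in the box. Theorem 4.3 gives

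$$M(r,\epsilon)\le B(r)\sum_{i<t}\binom kin^i, \tag{4.5}$$

which implies the upper bound in (2.4).

For the lower bound we may assume $g\ge2a\sqrt g$, since otherwise the sum is empty. Put $p=(g-a\sqrt g)/k\le1/2$ and

$$Z=\big(\sqrt{1-p}\,\mathbf e_0+\mathrm i\sqrt p\,\mathbf e_1\big)^{\otimes k},\qquad Y=\operatorname{Re}Z.$$

Then $\|Y\|^2=\frac12(1+(1-2p)^k)\ge\frac12$. Let $T$ be the projection of $Y$ onto the span of $D_0,\ldots,D_g$. It is a limit of real tensors of rank at most $r$.

Let $X$ be binomial with parameters $k,p$. Its variance is at most $g$, so Chebyshev's inequality gives

$$\|Y-T\|^2\le\Pr[X>g]\le a^{-2}.$$

In particular, $\|T\|>1/2$.

Let $P$ project onto the span of $m$ real orthonormal rank-one tensors, where $m$ is at most the left side of (2.4). The nonzero eigenvalues of $\sigma(Z)$ are $p^j(1-p)^{k-j}$, listed $\binom kj$ times, and they are nonincreasing in $j$. By (2.1) and Ky Fan's maximum principle,

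$$\|PY\|^2\le\|PZ\|^2\le\Pr[X\le g-2a\sqrt g]\le a^{-2}.$$

Thus $\|PT\|\le2/a$, and $\|PT\|^2/\|T\|^2<16/a^2<1-\epsilon^2$. It follows that $E_m(T)>\epsilon\|T\|$, which proves (2.4).

It remains to prove (2.5). Write $R=k\,h(\min\{r/k,1/2\})$, so that $R\ge g\log2\to\infty$. The integer $j=\lfloor g-2a\sqrt g\rfloor$ satisfies $j\sim\min\{r,k/2\}$. The standard estimate $\binom kj\ge e^{kh(j/k)}/\sqrt{8j}$ and the concavity of $h$ give $\log M(r,\epsilon)\ge(1-o(1))R$.

In the other direction, $\log B(r)\le R$. We check that the logarithm of the second factor in (4.5) is $o(R)$.

- If $r\le\sqrt k$, it is $O(\log r\log k)$, while $R\ge\frac r2\log k$.
- If $\sqrt k<r\le k$, it is $O(\log^2k)$, while $R$ is at least a constant times $\sqrt k$.
- If $r>k$, then $R=k\log2$. Here $t=o(k)$ and $t\log n=o(k)$, so it is at most $t\log(ekn/t)=o(k)$. □

## 5. The truncation rule.

We now compare a complex rank-one tensor $Z$ with real orthogonal families. It takes roughly $e^{\operatorname{ent}(Z)}$ real terms to capture $Z$. The main task is to attain this count for many tensors $Z$ with a single orthogonal family.

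Fix $0<\gamma\le1/10$ and put

$$s=\frac{\gamma^3}{144(1+2\log k)},\qquad A=1+4\gamma.$$

For $0\le x\le\gamma$ we have $e^x\le1+(1+\gamma)x$ and $e^{-x}\le1-(1-\gamma)x$. Therefore, for $k^{-2}\le q\le1/2$,

$$q^{1-s}+(1-q)^{1-s}\le1+(1+\gamma)s\,h(q), \tag{5.1}$$

$$q^{1+s}+(1-q)^{1+s}\le1-(1-\gamma)s\,h(q). \tag{5.2}$$

In the same range, $h(q)\le q(1+2\log k)$.

**5.1. Terms of high entropy.**

LEMMA 5.1. *Let $P$ project onto the span of at most $m$ real orthonormal rank-one tensors, and let $Z$ be a complex unit rank-one tensor. Then*

$$\|PZ\|^2\le\big(m\,e^{2-(1-\gamma)\operatorname{ent}(Z)}\big)^{s/(1+s)}.$$

*Proof.* The modes with $p(\mathbf z^{(\ell)})<k^{-2}$ contribute at most $(1+2\log k)/k\le2$ to the entropy. Applying (5.2) to the other modes gives

$$\operatorname{tr}\sigma(Z)^{1+s}\le\exp\big(-(1-\gamma)s(\operatorname{ent}(Z)-2)\big).$$

By (2.1) and Hölder's inequality, $\|PZ\|^2\le m^{s/(1+s)}(\operatorname{tr}\sigma(Z)^{1+s})^{1/(1+s)}$. □

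**5.2. A common real basis.** We first choose a basis in one plane. There are two alternatives. Either a slightly tilted basis distinguishes the given components from one another, or they are so alike that one eigenbasis suits them on average.

LEMMA 5.2. *Let $\sigma$ be a random real $2\times2$ density matrix taking finitely many values. Let $p$ be its smaller eigenvalue, and put*

$$w(\sigma)=\exp\Big(-\frac{sA\,h(p)}{2(1-s)}\Big).$$

*There is an orthonormal basis $\mathbf x_1,\mathbf x_2$ of $\mathbb R^2$ such that*

$$F:=\sum_{i=1}^2\Big(\mathbb E\Big[w(\sigma)\sqrt{\mathbf x_i^\top\sigma\mathbf x_i}\Big]\Big)^{2(1-s)}\le1+\frac1k.$$

*Proof.* Choose coordinates in which

$$\bar\sigma:=\mathbb E\sigma=\begin{bmatrix}1-q&0\\0&q\end{bmatrix},\quad q\le\frac12,\qquad\sigma=\begin{bmatrix}1-\alpha&\beta\\\beta&\alpha\end{bmatrix}.$$

If $q\le k^{-2}$, the coordinate basis gives $F\le1+q^{1-s}\le1+1/k$. So assume $q>k^{-2}$.

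Consider the two bases with $\mathbf x_2=(\sin\varphi,\cos\varphi)^\top$, where $\varphi=0$ or $\varphi=\arcsin\sqrt{\gamma q}$. For either basis, put

$$y=\mathbf x_2^\top\sigma\mathbf x_2,\qquad q'=\mathbb Ey,\qquad v=\operatorname{Var}\sqrt y.$$

Then $q'=q+(1-2q)\sin^2\varphi$ lies between $q$ and $\min\{(1+\gamma)q,1/2\}$. By concavity, $h(q')\le(1+\gamma)h(q)$.

Suppose first that $v\ge\gamma^3q/36$ for one of the two bases. The function $x^{1-s}$ has derivative at least $1/2$ on $(0,1]$. Using $w\le1$ and (5.1), we get for this basis

$$F\le(1-q')^{1-s}+(q'-v)^{1-s}\le1+2s\,h(q)-\frac v2\le1.$$

Suppose now that $v<\gamma^3q/36$ for both bases. Let $\tilde y$ be an independent copy of $y$. Factoring $y-\tilde y$ as a difference of squares and applying the Cauchy–Schwarz inequality gives

$$\mathbb E|y-q'|\le\mathbb E|y-\tilde y|\le\sqrt{8vq'}\le\tfrac12\gamma^{3/2}q.$$

We have $y-q'=(\alpha-q)\cos2\varphi+\beta\sin2\varphi$, and $\sin2\varphi\ge1.9\sqrt{\gamma q}$ for the tilted basis. The two bases together therefore give

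$$\mathbb E|\alpha-q|\le\tfrac12\gamma^{3/2}q,\qquad\mathbb E|\beta|\le\frac{\gamma\sqrt q}{1.9}.$$

The spectral norm of $\bar\sigma^{-1/2}\sigma\bar\sigma^{-1/2}-I$ is at most

$$\Delta:=\frac{|\alpha-q|}{q}+\frac{|\beta|}{\sqrt{q(1-q)}},\qquad\text{and}\qquad\mathbb E\Delta\le\Big(\frac{\sqrt\gamma}2+\frac{\sqrt2}{1.9}\Big)\gamma\le\gamma.$$

When $\Delta\le1$, the inequality $\sigma\succeq(1-\Delta)\bar\sigma$ implies $p\ge(1-\Delta)q$, and hence $h(p)\ge(1-\Delta)h(q)$. The last inequality is trivial when $\Delta>1$. Thus $\mathbb Eh(p)\ge(1-\gamma)h(q)$. Since $sA\,h(p)/(1-s)\le\gamma$, it follows that

$$\mathbb Ew(\sigma)^2\le\exp\Big(-\frac{(1-\gamma)^2sA\,h(q)}{1-s}\Big).$$

In the coordinate basis, the Cauchy–Schwarz inequality and (5.1) now give

$$F\le(\mathbb Ew(\sigma)^2)^{1-s}\big(q^{1-s}+(1-q)^{1-s}\big)\le\exp\Big(s\,h(q)\big(1+\gamma-(1-\gamma)^2A\big)\Big).$$

This is at most one, because $(1-\gamma)^2(1+4\gamma)\ge1+\gamma$. □

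LEMMA 5.3. *Let $Z_1,\ldots,Z_N$ be complex unit rank-one tensors in the complexification of a real box of width at most two. The box has a real orthonormal basis $\mathcal H$ of rank-one tensors such that, for every $j$,*

$$\sum_{H\in\mathcal H}|\langle H,Z_j\rangle|^{2(1-s)}\le eN^2e^{sA\operatorname{ent}(Z_j)}. \tag{5.3}$$

*Proof.* We build the basis as a tree, one mode at a time. To a node with chosen components $\mathbf x^{(1)},\ldots,\mathbf x^{(\ell)}$, attach the numbers

$$u_j=\prod_{i\le\ell}w\big(\sigma(\mathbf z_j^{(i)})\big)\,\big|\langle\mathbf x^{(i)},\mathbf z_j^{(i)}\rangle\big|$$

and the weight $(\sum_ju_j)^{2(1-s)}$. In a mode of dimension one, $p=0$ and $w=1$, so the single child has the same weight as its parent.

In a mode of dimension two, apply Lemma 5.2 to $\sigma(\mathbf z_j^{(\ell+1)})$, with $j$ drawn with probability proportional to $u_j$. If all $u_j$ vanish, use any basis. The total weight of the two children is at most $1+1/k$ times that of their parent.

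The root has weight at most $N^2$, so the leaves have total weight at most $eN^2$. They form an orthonormal basis of the box. For each $j$, the leaf $H$ has weight at least

$$u_j^{2(1-s)}=e^{-sA\operatorname{ent}(Z_j)}|\langle H,Z_j\rangle|^{2(1-s)}.$$

Summing over the leaves proves (5.3). □

**5.3. Proof of Theorem 2.1.** Set $\gamma=\delta/10$ and $\epsilon'=\epsilon/4$.

Apply Theorem 4.3 to $T$ over $\mathbb R$, with tolerance $\epsilon'$. Normalize each nonzero projection, and apply the theorem again over $\mathbb C$ inside the complexification of its box, with the same tolerance. This yields orthonormal complex rank-one tensors $Z_1,\ldots,Z_N$, each lying in one of the complexified boxes, with

$$\Big\|T-\sum_jc_jZ_j\Big\|\le\sqrt2\,\epsilon',\qquad\log N\le C\log r\,\log(kr)\log(2/\epsilon).$$

Put

$$\eta=\frac{\epsilon'^2}{N},\qquad K=\Big(\frac{e^2N^3}{\eta}\Big)^{2/s}.$$

Then $N\le K$, and $K$ obeys the stated bound. Given $\theta$, split $\sum c_jZ_j=T_-+T_+$, where $T_-$ contains the terms of entropy at most $\theta$. Thus $\|T_+\|=\tau(\theta)$.

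To prove (2.2), let $P$ project onto the span of any real orthonormal rank-one family with at most $K^{-1}e^{(1-\delta)\theta}$ members. Lemma 5.1 gives

$$\|PZ_j\|^2\le(e^2/K)^{s/(1+s)}\le\eta$$

for every term of $T_+$. Hence $\|PT_+\|\le\sqrt{N\eta}\,\tau(\theta)=\epsilon'\tau(\theta)$. Since $\langle T_+,T\rangle=\tau(\theta)^2$,

$$\tau(\theta)\,\|T-PT\|\ge|\langle T_+,T-PT\rangle|\ge\tau(\theta)^2-\epsilon'\tau(\theta).$$

This proves (2.2), the case $\tau(\theta)=0$ being trivial.

To prove (2.3), apply Lemma 5.3 in each real box to the $Z_j$ belonging to it. The boxes are mutually orthogonal, so the union of their bases is a real orthonormal rank-one family. Put

$$\kappa=e^{-A\theta}\Big(\frac{\eta}{eN^2}\Big)^{1/s}.$$

Retain a member $H$ if $|\langle H,Z_j\rangle|^2\ge\kappa$ for some $Z_j$ of entropy at most $\theta$. By Bessel's inequality, at most $N/\kappa\le Ke^{(1+\delta)\theta}$ members are retained. Let $P$ project onto their span.

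For every $Z_j$ of entropy at most $\theta$, (5.3) gives

$$\|(I-P)Z_j\|^2\le\kappa^s\sum_H|\langle H,Z_j\rangle|^{2(1-s)}\le\eta.$$

Thus $\|(I-P)T_-\|\le\sqrt{N\eta}=\epsilon'$, and

$$\|T-PT\|\le\|T-T_-\|+\epsilon'\le\tau(\theta)+(1+\sqrt2)\epsilon'\le\tau(\theta)+\epsilon.$$

The tensor $PT$ is a real sum of the form (1.2), so (2.3) follows. □

## 6. Conclusion.

For real tensors of low rank and high order, best orthogonal approximation obeys a truncation rule on the logarithmic scale of the number of terms. What governs the rule is how far the terms of a complex expansion are from being real. Degenerate real CP models can imitate complex terms of high entropy. This is why orthogonality can be exponentially expensive on the very limits it is meant to regularize.

Two limitations remain. The constants in Section 4 are large, so Theorems 2.1 and 2.2 are asymptotic statements and not practical estimates. Also, for a fixed order $k\ge3$ and growing rank and mode sizes, we have determined the exact price only when orthogonality is confined to $k-1$ modes. Whether $M(r,0)$ itself grows like $r^{k-1}$ in that regime is not settled here.
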